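# Recall without replay: a low-degree threshold for systems consolidation from Hebbian memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theories of systems consolidation commonly assume that the hippocampus can replay whatever it can recall. Yet recall starts from a cue, whereas replay must find a memory using the synapses alone. Here we separate these operations in the teacher-student-notebook model with Gaussian inputs and independent sparse indices. A Hebbian notebook with $M$ neurons, sparsity $a\le 1/3$ and $1/a\le P\le M$ episodes has a threshold at $P_*=(M/a)^{2/3}$. When $P$ is below both $P_*$ and $M$ by a polylogarithmic factor, a polynomial-time algorithm extracts every episode exactly. Above $P_*$, we prove limits on all mechanisms that are polynomials in the synaptic weights of degree up to a small power of $P/P_*$. For every teacher with Gaussian output noise and controlled moments, in any input dimension, these mechanisms obtain at most $O(M/(aP))$ examples' worth of third-order statistics, and $O(1)$ examples' worth of higher-order statistics. They therefore fail to learn nonlinear relationships that perfect replay would teach almost completely. Linear learning, and recall from sufficiently high-dimensional cues, persist nearly to $P=M$. Within this class of mechanisms, predictability alone does not determine what can consolidate.

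## INTRODUCTION

Complementary learning systems theory divides memory between a hippocampus that records episodes quickly and a neocortex that learns from their later reactivation [1–3]. Sun, Advani, Spruston, Saxe and Fitzgerald [4] made this division mathematically explicit. In their model a Hopfield "notebook" stores examples from a "teacher" and replays them to a "student." They concluded that the predictability of a relationship should decide how far it consolidates, and they expected the idea to extend beyond linear students. Later normative work has examined what else can be gained by training on stored traces [5].

This reasoning presupposes that the episodes can be produced offline. In the simulations of [4], random activity settles onto a stored index. The analysis then assumes faithful reactivation up to the Hopfield capacity, which is proportional to the number of neurons [6,7]. That capacity, however, describes the stability of a memory once it has been cued. Models of free recall show that particular search processes reach only some stored items [8], but they leave open whether a better process could reach the rest. Nor is it clear that consolidation needs individual episodes, since a linear student learns well from mixtures of them [4].

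Finding the indices without a cue is a matrix factorization problem. It has been studied at small rank [9], and statistical physics suggests that it is difficult at extensive rank [10,11]. Provable algorithms for binary factors require about $M\gtrsim P^2$ [12], or $M\gtrsim aP^2$ for sparse rows [13]. For the related problem of independent component analysis, Auddy and Yuan [14] obtained a threshold corresponding to $M\approx P^2$, with a low-degree minimax bound for the worst-estimated component. These results do not locate the threshold for sparse Hebbian indices, and they do not limit what a student might learn without factorizing.

Here we answer both questions for low-degree polynomial mechanisms, a standard model of efficient computation in high-dimensional inference [15–17]. We find the replay capacity up to logarithmic factors and bound what an arbitrary student architecture can learn beyond it. The proof reduces the problem to the pairwise maximum-entropy model of a single episode.

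## RESULTS

### Formalizing offline access to memory

A teacher generates $P$ independent episodes $z^\mu=(x^\mu,y^\mu)$, with
$$x\sim\mathcal N(0,I_N),\qquad y=f(x)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1)\text{ independent of }x.$$
We call the teacher *$A$-regular* if $\sigma\ge 1/A$ and $\|y\|_{L^p}\le (Ap)^A$ for all $p\ge1$. The function $f$ and the dimension $N$ are otherwise arbitrary.

The notebook gives each episode an index $n^\mu\in\{0,1\}^M$ with independent Bernoulli$(a)$ entries. Put $\xi^\mu=(n^\mu-a)/\sqrt{a(1-a)}$, and let $\Xi$ and $Z$ have columns $\xi^\mu$ and $z^\mu$. Hebbian plasticity leaves the weights
$$J=\Xi\Xi^T,\qquad V=Z\Xi^T.$$
We assume throughout that $a\le1/3$ and $1/a\le P\le M$.

The *synaptic record* consists of $J$, $V$, $ZZ^T$ and $\sum_\mu z^\mu$. A *degree-$D$ mechanism* produces outputs that are polynomials of degree at most $D$ in the record. Their coefficients are unrestricted and may depend on independent randomness. The class includes about $D$ steps of linear recurrent dynamics, or order $\log D$ steps with a fixed polynomial activation, from any initial state chosen independently of the record. It also includes averages over any number of such reactivations.

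At fixed student weights, every component of a batch gradient is a sum $S=\sum_\mu s(z^\mu)$. For $s$ of mean zero and variance one, we define the *effective number of examples*
$$P_{\rm eff}(s,D)=\sup_{\deg F\le D}\frac{(\mathbb E[FS])^2}{\mathbb E[F^2]}.$$
This is $P$ times the best squared correlation with $S$. For comparison, summing $s$ over $P'$ perfectly replayed episodes gives the ratio $P'$.

We say that $s$ has *order $k$* if it is orthogonal, under the teacher's distribution, to all polynomials in $z$ of degree less than $k$. Every square-integrable function is a quadratic polynomial, whose sum can be read from the record, plus a function of order 3.

### A two-thirds law for replay

The behavior of the notebook is governed by
$$P_*=(M/a)^{2/3},\qquad \lambda=\frac{M}{aP^{3/2}}=\Big(\frac{P_*}{P}\Big)^{3/2}.$$

**Theorem 1 (above the threshold).** For every $A$ and $k\ge3$ there are $c,C>0$ with the following property. If $1\le D\le c\lambda^{-c}$, then for every $A$-regular teacher and every unit-variance $s$ of order $k$,
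$$P_{\rm eff}(s,D)\le\begin{cases}C\lambda P^{2-k/2},&k\text{ odd},\\ CP^{2-k/2},&k\text{ even}.\end{cases}$$
In particular, $P_{\rm eff}\le CM/(aP)$ at order 3, and $P_{\rm eff}\le C$ at order 4.

The mechanism may know the teacher, the synapses are noiseless, and the constants do not depend on $N$. When $P\ge M^{\epsilon}P_*$, the permitted degree is a positive power of $M$.

**Corollary (no spontaneous replay).** For every $A$ and even $k\ge6$ there are $c,C>0$ with the following property. Let the teacher be $A$-regular, and let $h\in\mathbb R^M$ be the output of a degree-$D$ mechanism with $1\le D\le c\lambda^{-c}$. Then the overlaps $m_\mu=\langle h,\xi^\mu\rangle$ satisfy
$$\mathbb E\sum_\mu m_\mu^k\le CP^{1-k/4}\big(\mathbb E|m|^{2k}\big)^{1/2}.$$

Thus, with the normalization $\mathbb E|m|^{2k}=1$, the probability that any memory attains a fixed overlap is $O(P^{1-k/4})$. The next theorem shows that $P_*$ is the correct scale.

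**Theorem 2 (below the threshold).** Suppose that $M\to\infty$ and $P\le\min(P_*,M)/\log^{22}M$.

(a) A randomized polynomial-time algorithm, given $V$ and the off-diagonal entries of $J$, recovers all pairs $(n^\mu,z^\mu)$ exactly, up to their ordering, with probability $1-o(1)$.

(b) For the teacher $y=\varepsilon$ and the order-4 function $s=x_1x_2x_3y$, we have $P_{\rm eff}(s,D)=(1-o(1))P$ for some $D=O(\log M)$.

For this function and this degree, the effective number of examples falls from almost $P$ to a constant as the load crosses a polylogarithmic window around $P_*$.

### Predictable relationships that fail to consolidate

Let $\mathcal F$ be a $K$-dimensional space of functions of $x$, with $K\ge2$, that is orthogonal in $L^2$ to all affine functions. Consider the teacher
$$y=w\cdot x+g(x)+\sigma\varepsilon,$$
where $g$ is uniform on the unit sphere of $\mathcal F$. The student knows $w$, $\sigma$ and $\mathcal F$. Its generalization error $E_g$ is the mean squared error on a new example. Ignoring $g$ gives $E_g=\sigma^2+1$, and learning it perfectly gives $E_g=\sigma^2$.

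**Theorem 3 (generalization).** Suppose all these teachers are $A$-regular. There are $c,C>0$, depending only on $A$, such that the following hold.

(a) Let $1\le D\le c\lambda^{-c}$. If the student's prediction at each $x$ is the output of a degree-$D$ mechanism, then
$$E_g\ge\sigma^2+1-\frac{CM}{aPK}.$$
If all functions in $\mathcal F$ are odd, then $E_g\ge\sigma^2+1-C/K$.

(b) If $\mathcal F$ lies in the span of the conjunctions $x_jx_l$, $j<l$, and $\lambda\le1$, then a degree-3 mechanism achieves $E_g\le\sigma^2+CaPK/M$.

(c) Under the hypothesis of Theorem 2, replaying the recovered episodes achieves $E_g\le\sigma^2+CK/P+o(1)$.

Part (a) places no restriction on how the prediction depends on $x$. Together, (a) and (b) show that a crowded notebook can teach $K$ conjunctions when $K\ll M/(aP)$, and teaches almost nothing about them when $K\gg M/(aP)$. This limit decreases as episodes accumulate.

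For example, fix $a$ and any small noise level $\sigma>0$, and take $P=M^{0.9}$ episodes from a teacher with $K=M^{0.2}$ conjunctions. Perfect replay would explain essentially all of their variance. Mechanisms of degree up to a small power of $M$ explain a fraction $O(M^{-0.1})$.

### What a crowded notebook can still do

**Proposition.** Suppose that $M\to\infty$, that $P\le M/\log^{22}M$, and that the teacher is $A$-regular for a fixed $A$.

(a) *Cued recall.* If $N\ge50P\log M$, then with probability $1-o(1)$ every cue $x^\mu$ recovers $n^\mu$ exactly in one thresholding step. The output reactivated by an index has mean squared error $O(P/M)$.

(b) *Linear consolidation.* With probability $1-o(1)$, $ZZ^T=VJ^+V^T$. This determines every batch gradient of a linear student.

(c) *Sequences.* Suppose the notebook also stores $J'=\sum_{\mu<P}\xi^{\mu+1}(\xi^\mu)^T$. Then with probability $1-o(1)$ linear algebra recovers all episodes without a cue.

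## DISCUSSION

Sun et al. [4] proposed that memories remain hippocampal when transferring them would harm generalization. Our results identify a second possible reason. A relationship can be predictable, representable by the student, and recorded in episodes that are individually recallable, yet remain inaccessible offline. The linear student of [4] conceals this limit because it needs only second moments. The relationships that are lost are nonlinear conjunctions, which recalls the configural theory of hippocampal function [18].

The results also give a computational role to two features of hippocampal activity. The first is sparsity. We have $P_*\ge M$ exactly when $a\le M^{-1/2}$, so assemblies of at most $\sqrt M$ neurons permit replay up to $M/\operatorname{polylog}M$ episodes. The second is sequential structure. The record in $J$ and $V$ is unchanged when a rotation mixes the episodes and their indices, and links between successive indices remove this ambiguity. We therefore hypothesize that high memory load should impair the consolidation of nonlinear rules more than that of linear rules, and that sequential presentation should reduce the difference.

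The scope of these conclusions matters. The lower bounds are unconditional for polynomial mechanisms. They do not literally cover hard-threshold dynamics or all polynomial-time algorithms, and lattice methods defeat low-degree predictions in some noiseless problems [19]. The algorithm of Theorem 2 is not proposed as a neural circuit, and simpler dynamics may fail earlier. Finally, the constants are not optimized. The simulations in [4] with $M=2000$, $a=0.05$ and $P=100$ have $P_*\approx1170$, which is consistent with their successful replay. The limit of fixed $a$ and $P\propto M$ lies above the threshold.

## METHODS

**Architecture.** Our weights agree with those of [4] up to known scale factors and a constant inhibitory term. We take index entries to be independent, as in [7], whereas [4] fixes the number of active neurons exactly. The lower bounds give the mechanism the diagonal of $J$, which [4] sets to zero. Algorithms use real arithmetic.

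**Sources of the techniques.** Bounding a low-degree correlation by a dual certificate follows Schramm and Wein [16] and Sohn and Wein [17]. Expanding in correlations instead of couplings, and the cancellations that result, are classical in liquid theory and the inverse Ising problem [20,21]. The new steps are to identify that expansion as a certificate for a noiseless Gram matrix and to control it uniformly in $a$ and $N$. Theorem 3(a) uses a van Trees argument [22]. Squaring a third-order tensor and rounding by Gaussian contraction come from [23–25].

**Standard inequalities.** We use the scalar Hoeffding and Bernstein inequalities, and the following results.

- A degree-$d$ polynomial in Gaussian variables satisfies $\|p\|_4\le3^{d/2}\|p\|_2$ [26].
- Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\Pr(\|\sum Y_i\|\ge t)\le2d\exp(-t^2/(2v+2Rt/3))$ [27].
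- Let $B_i$ be $d\times d$ matrices with $\|\sum B_iB_i^T\|,\|\sum B_i^TB_i\|\le v$, and let $g_i$ be independent standard Gaussians. Then $\mathbb E\|\sum g_iB_i\|\le\sqrt{2v\log 2d}$ [27].

---

# Supplementary Material

Constants $c,C$ depend only on $A$ and $k$ and may change from line to line. Write $\tau=a(1-a)$ and $\kappa=(1-2a)/\sqrt\tau$. Each entry of $\Xi$ satisfies
$$\xi^2=1+\kappa\xi,\qquad \mathbb E\xi^3=\kappa,\qquad|\xi|\le a^{-1/2},$$
and $1/(9a)\le\kappa^2\le1/a$.

## 1 Reduction to a single episode

In Sections 1–4 we replace $y$ by its standardized residual after affine regression on $x$. Since $\sum_\mu\xi_i^\mu=(J_{ii}-P)/\kappa$, this changes the record by an invertible affine map. Orders and $P_{\rm eff}$ are unaffected. The law $\nu$ of $z$ now has mean zero and identity covariance. We still have $y=f(x)+\sigma\varepsilon$ for a new $f$ and $\sigma$, with $c\le\sigma\le1$ and $\|y\|_p\le(Cp)^C$.

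Consider one episode and its index, $(\xi,z)$. Let $q_l(z)$ complete $\{1,z_j\}$ to an orthonormal basis of the polynomials of degree at most two in $L^2(\nu)$. Let $t=(t_e)$ list the statistics
$$\xi_i,\qquad\xi_i\xi_{i'}\ (i<i'),\qquad\xi_iz_j,\qquad z_j,\qquad q_l(z).$$
They are centered and orthonormal. Together with the constant, they span all polynomials of degree at most two in $(\xi,z)$. Every entry of the record is therefore affine in $W=\sum_\mu t^\mu$, where $t^\mu=t(\xi^\mu,z^\mu)$.

Let $p(e)$ be the number of neurons in $t_e$, and let $d(e)$ be its degree in $z$. Extend both additively to multi-indices $\gamma$. Then
$$p(\gamma)+d(\gamma)\le2|\gamma|.\tag{1}$$

The pairwise maximum-entropy model is defined by
$$\mathcal Z(\theta)=\mathbb Ee^{\theta\cdot t},\qquad\langle G\rangle_\theta=\frac{\mathbb E[Ge^{\theta\cdot t}]}{\mathcal Z(\theta)},\qquad\eta(\theta)=\langle t\rangle_\theta.$$
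These are formal power series, so only polynomial moments are needed. Orthonormality gives $\eta=\theta+O(\theta^2)$. Hence $\eta(\theta)$ is invertible, and there is a unique series $R$ with
$$\langle s\rangle_\theta=R(\eta(\theta)),\qquad R(\eta)=\sum_\gamma r_\gamma\eta^\gamma.$$

**Lemma 1.** If $D\le P/2$, then
$$P_{\rm eff}(s,D)\le P^2\sum_{|\gamma|\le D}\gamma!\,r_\gamma^2\,(2/P)^{|\gamma|}.$$

*Proof.* For $\eta^\gamma=\eta_{e_1}\cdots\eta_{e_\ell}$, let $U_\gamma$ be the average of $t_{e_1}^{\mu_1}\cdots t_{e_\ell}^{\mu_\ell}$ over all $\ell$-tuples of distinct episodes. Distinct products of this form are orthonormal. Each $U_\gamma$ averages $P(P-1)\cdots(P-\ell+1)/\gamma!$ of them equally, and different $\gamma$ use different products. The $U_\gamma$ are therefore orthogonal, with $\mathbb EU_\gamma^2\le\gamma!(2/P)^\ell$.

Independence of the episodes gives
$$\mathbb E[e^{\theta\cdot W}U_\gamma]=\mathcal Z^P\eta^\gamma,\qquad\mathbb E[e^{\theta\cdot W}S]=P\mathcal Z^PR(\eta).$$
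Compare Taylor coefficients in $\theta$ through degree $D$. Every polynomial $F$ of degree at most $D$ in $W$ then satisfies
$$\mathbb E[FS]=P\,\mathbb E\Big[F\sum_{|\gamma|\le D}r_\gamma U_\gamma\Big].$$
Apply Cauchy–Schwarz. ∎

## 2 Each neuron enters at third order

**Lemma 2.**

(a) Setting to zero all $\eta_e$ that involve neuron $i$ gives the series $R$ of the notebook without that neuron.

(b) If $r_\gamma\ne0$, each neuron occurs in none, or in at least three, of the factors of $\eta^\gamma$.

(c) If $s$ has order $k$ and $r_\gamma\ne0$, then $d(\gamma)\ge k$.

*Proof.* Let $\theta^{(i)}$ and $\eta^{(i)}$ be the coordinates involving neuron $i$, and let primes denote the remaining coordinates. Let $\mathfrak m$ be the ideal generated by $\theta^{(i)}$.

When $\theta^{(i)}=0$, the variable $\xi_i$ is centered and independent of the others, so $\eta^{(i)}=0$. Hence $\eta^{(i)}=B(\theta)\theta^{(i)}$ for a matrix series with $B(0)=I$. It follows that $\eta^{(i)}$ also generates $\mathfrak m$.

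Write $\theta\cdot t=\theta'\cdot t'+\xi_iH$. Here $H$ is linear in $\theta^{(i)}$ and affine in $z$ and the other neurons. Averaging over $\xi_i$ gives
$$\mathbb E_{\xi_i}e^{\xi_iH}\equiv1+H^2/2\equiv e^{H^2/2}\pmod{\mathfrak m^3}.$$
Since $H^2$ has degree at most two in the remaining variables, we can write $H^2/2=\vartheta_0+\vartheta\cdot t'$ with $\vartheta_0,\vartheta$ quadratic in $\theta^{(i)}$.

Modulo $\mathfrak m^3$, averages of functions not involving $\xi_i$ thus equal their averages in the smaller model at parameter $\theta'+\vartheta$. Apply this to both $s$ and $t'$. If $R'$ is the series of the smaller model, we obtain
$$R(\eta)\equiv R'(\eta')\pmod{\mathfrak m^3}.$$
This proves (a) and (b).

For (c), give $\theta_e$ and $\eta_e$ the weight $d(e)$. If $d(\gamma)<k$, then $\mathbb E[s\,t^\gamma]=0$. Hence every monomial of $\langle s\rangle_\theta$ has weight at least $k$. For the same reason, every monomial of $\eta_e(\theta)$ has weight at least $d(e)$.

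The inverse series is the limit of the iteration $\theta\leftarrow\eta-(\eta(\theta)-\theta)$, started at $\theta=\eta$. Each step preserves the property that all monomials of $\theta_e$ have weight at least $d(e)$. Substituting the inverse into $\langle s\rangle_\theta$ proves (c). ∎

## 3 A dimension-free bound on the coefficients

**Lemma 3.** Let $\ell\ge1$, and let $U$ be a set of $v\le\ell$ neurons. Let $\Gamma(U,\ell)$ consist of the multi-indices of size $\ell$ whose set of neurons is exactly $U$. Then
$$\sum_{\gamma\in\Gamma(U,\ell)}\gamma!\,\tau^{p(\gamma)}r_\gamma^2\le(C\ell)^{C\ell}a^{2v}.$$

By Lemma 2(a) we may delete all neurons outside $U$. The proof occupies the rest of this section.

### 3.1 Tame series

Consider a series $G(\omega)=\sum_jG_j[\omega^{\otimes j}]$ between finite-dimensional complex Hilbert spaces. Each $G_j$ is a linear map on the $j$th Hilbert tensor power. Call $G$ *tame* if these maps can be chosen with operator norms
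$$\|G_j\|\le\beta^{j+1}\quad(0\le j\le\ell),\qquad\beta=(C\ell)^C.$$
Each of the following operations preserves tameness, with a larger $C$. We use a bounded number of them in succession.

*Sums and products.* Linear combinations of total absolute weight $O(\ell^2)$ are tame. The $j$th coefficient of a tensor product has norm at most $(j+1)\beta^{j+2}$.

*Composition.* If $H(0)=0$, the $j$th coefficient of $G\circ H$ is a sum of at most $2^j$ terms $G_m(H_{j_1}\otimes\cdots\otimes H_{j_m})$. Each has norm at most $\beta^{3j+1}$.

*Inversion.* Suppose $G(0)=0$ and $\|G_1^{-1}\|\le\beta$. Iterate $\omega=G_1^{-1}(\psi-\sum_{m\ge2}G_m[\omega^{\otimes m}])$. The $j$th coefficient of the inverse is a sum over plane rooted trees with $j$ leaves and no unary vertices. There are at most $6^j$ such trees. Each has at most $j-1$ internal vertices and contributes norm at most $\beta^{5j}$.

### 3.2 Coordinates adapted to the Gaussian inputs

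Temporarily give each neuron its own complex sparsity $a_i$, within distance $1/(2\ell)$ of $[0,1]$. Average over $n\in\{0,1\}^U$ with weights $\prod_ia_i^{n_i}(1-a_i)^{1-n_i}$. Their total absolute weight is at most $(1+1/\ell)^v\le e$. Put $\bar n_i=n_i-a_i$, so that $|\bar n_i|\le2$.

Let $\mathrm{He}_m(z)$ denote the $m$th Hermite tensor. The density ratio of $\mathcal N(u,I+\delta)$ to $\mathcal N(0,I)$ has the expansion
$$\Lambda(z;u,\delta)=\sum_{p,q\ge0}\frac{\langle\mathrm{He}_{p+2q}(z),\,u^{\otimes p}\otimes\delta^{\otimes q}\rangle}{p!\,q!\,2^q}.\tag{2}$$
Take parameters $\omega=(\phi_i,\phi_{ii'},u_i,u_0,\delta)$. The $\phi$'s are scalars, the $u$'s are vectors, and $\delta$ is a symmetric matrix with the Frobenius norm. Define
$$G_n(\omega)=\exp\Big(\sum_i\phi_i\bar n_i+\sum_{i<i'}\phi_{ii'}\bar n_i\bar n_{i'}\Big)\,\Lambda\Big(z;\,u_0+\sum_i\bar n_iu_i,\ \delta\Big).$$

We claim that $G_n$ is tame as a series with values in $L^2(\nu)$. For a tensor $T$ of order $m\ge1$, write
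$$\langle\mathrm{He}_m(z),T\rangle=\sum_{j\le m}\mathrm{He}_j(y)\,\pi_j(x).$$
Computing the norm with $z$ standard Gaussian gives $\sum_jj!\,\|\pi_j\|_2^2\le m!\,\|T\|_F^2$. Under $\nu$ the input $x$ is still Gaussian. Hölder's inequality, the moment condition and hypercontractivity therefore give
$$\|\langle\mathrm{He}_m,T\rangle\|_{L^2(\nu)}\le\sum_j\|\mathrm{He}_j(y)\|_4\|\pi_j\|_4\le(Cm)^{Cm}\|T\|_F.$$
The degree-$j$ part of (2) involves only $m\le2j$, so $\Lambda$ is tame in $(u,\delta)$. The arguments of $\Lambda$ and of the exponential are linear maps of $\omega$ with norm at most $C\ell$. This proves the claim.

### 3.3 Inverting the correlations

Let $\Delta_iG=G|_{n_i=1}-G|_{n_i=0}$. With $\mathbb E$ averaging over both $n$ and $z$, define
$$\psi(\omega)=\frac{\big(\mathbb E\Delta_iG,\ \ \mathbb E\Delta_i\Delta_{i'}G,\ \ \mathbb E[z_j\Delta_iG],\ \ \mathbb E[z_jG],\ \ \mathbb E[q_lG]\big)}{\mathbb EG},\qquad\chi(\omega)=\frac{\mathbb E[sG]}{\mathbb EG}.$$
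Group the coordinates by the neurons they involve, which gives $O(\ell^2)$ blocks. Each block of numerators is a combination of the $G_n$ with bounded total weight, followed by a map on $L^2(\nu)$ that is a contraction by Bessel's inequality. Also $\mathbb EG(0)=1$, so $1/\mathbb EG$ is tame by composition. Hence $\psi$ and $\chi$ are tame, and $\psi(0)=0$.

The linear part of $\psi$ does not depend on the $a_i$. It is the identity on $(\phi_i,\phi_{ii'},u_i)$. It sends $(u_0,\delta)$ to the coordinates in $L^2(\nu)$ of the centered polynomial
$$\pi(z)=u_0\cdot z+\tfrac12\langle\delta,zz^T-I\rangle.$$
To bound the inverse of this map, write $\pi=\pi_0(x)+y\pi_1(x)+\pi_2y^2$, with $\pi_1$ affine and $\pi_2$ constant. Substitute $y=f(x)+\sigma\varepsilon$.

- The coefficient of $\mathrm{He}_2(\varepsilon)$ is $\sigma^2\pi_2$, so $|\pi_2|\le C\|\pi\|_{L^2(\nu)}$.
- The coefficient of $\varepsilon$ is $\sigma(\pi_1+2\pi_2f)$, so $\|\pi_1\|_2\le C\|\pi\|_{L^2(\nu)}$.
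- The triangle and Hölder inequalities then give $\|\pi_0\|_2\le C\|\pi\|_{L^2(\nu)}$.

The squared norm of $\pi$ under the standard Gaussian law is $|u_0|^2+\|\delta\|_F^2/2$, and these bounds show that it is at most $C\|\pi\|_{L^2(\nu)}^2$. The linear part of $\psi$ thus has a bounded inverse, and
$$\widetilde R=\chi\circ\psi^{-1}=\sum_\gamma\tilde r_\gamma\psi^\gamma$$
is tame. Since $\widetilde R$ is scalar, the operator norm of $\widetilde R_\ell$ is the Euclidean norm of its coefficient tensor. Symmetrizing that tensor gives
$$\sum_{|\gamma|=\ell}\gamma!\,|\tilde r_\gamma|^2\le\ell!\,\|\widetilde R_\ell\|^2\le(C\ell)^{C\ell}.\tag{3}$$

Now set all $a_i=a$. The function $\log G$ has degree at most two in $(\xi,z)$, so $G/\mathbb EG=e^{\theta(\omega)\cdot t}/\mathcal Z(\theta(\omega))$ for some formal series $\theta(\omega)$ with no constant term. Since $\mathbb E[\xi_iG]=\sqrt\tau\,\mathbb E\Delta_iG$, we have $\eta_e=\tau^{p(e)/2}\psi_e$. Therefore
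$$\tilde r_\gamma=\tau^{p(\gamma)/2}r_\gamma.\tag{4}$$

### 3.4 Extracting the sparsity

The vector $\rho=(\sqrt{\gamma!}\,\tilde r_\gamma)_{\gamma\in\Gamma(U,\ell)}$ is a polynomial in $(a_i)$, and (3) bounds it on the whole complex domain.

If $a_i=0$, then $\bar n_i=0$ with weight one. In that case $\chi$, and all coordinates of $\psi$ not involving neuron $i$, reduce to those of the model without that neuron. Hence $\widetilde R$ does not depend on the coordinates involving $i$, and $\rho=0$.

It follows that
$$\rho(a,\dots,a)=\int_{[0,a]^v}\partial_1\cdots\partial_v\rho.$$
Cauchy's estimate on discs of radius $1/(2\ell)$ bounds the norm of this integral by $(2\ell a)^v(C\ell)^{C\ell}$. With (4), this proves Lemma 3. ∎

## 4 Proofs of Theorem 1 and the Corollary

**Theorem 1.** For small $c$, the hypothesis forces $\lambda\le1/2$. Since $\lambda\ge P^{-1/2}$, it also forces $D\le P/2$.

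Consider a nonzero coefficient $r_\gamma$ with $|\gamma|=\ell$ that involves $v$ neurons. Lemma 2 and (1) give
$$3v\le p(\gamma)\le2\ell-k.$$
There are at most $M^v$ choices of the neurons, and $\tau\ge2a/3$. By Lemma 3, the terms with given $(\ell,v)$ contribute to the bound of Lemma 1 at most
$$(C\ell)^{C\ell}P^{2-\ell}M^va^{2v-(2\ell-k)}=(C\ell)^{C\ell}P^{2-k/2}\,\lambda^v\,(a\sqrt P)^{-(2\ell-k-3v)}.$$
We have $(a\sqrt P)^{-1}=\lambda P/M\le\lambda$. Hence
$$P_{\rm eff}\le P^{2-k/2}\sum_{\ell\le D}\ \sum_{0\le3v\le2\ell-k}(C\ell)^{C\ell}\lambda^{2\ell-k-2v}.$$
The exponent of $\lambda$ is at least $(2\ell-k)/3\ge0$ and has the parity of $k$. The terms with $\ell\le k+2$ therefore total at most $C$ for even $k$, and at most $C\lambda$ for odd $k$.

For small $c$, we have $(\ell+1)(C\ell)^{C\ell}\le\lambda^{-\ell/3}$ whenever $\ell\le D$. The remaining terms then total at most $\sum_{\ell\ge k+3}\lambda^{(\ell-k)/3}\le C\lambda$. ∎

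Randomized mechanisms obey the same bound, by conditioning on their randomness and applying Cauchy–Schwarz.

**The Corollary.** Add one Gaussian input coordinate $g$ that both the teacher and $h$ ignore. Its row of $V$ is $u=\sum_\mu g^\mu\xi^\mu$, so $\langle h,u\rangle=\sum_\mu g^\mu m_\mu$. Also $|m|^2=h^TJh$. Thus
$$F=|m|^k\,\mathrm{He}_k\big(\langle h,u\rangle/|m|\big)$$
is a polynomial of degree at most $k(D+1)$ in the enlarged record.

The function $s=\mathrm{He}_k(g)/\sqrt{k!}$ has unit variance and order $k$. Averaging over the $g^\mu$ gives
$$\mathbb E[FS]=\sqrt{k!}\ \mathbb E\sum_\mu m_\mu^k,\qquad\mathbb EF^2=k!\ \mathbb E|m|^{2k}.$$
Apply Theorem 1, after decreasing $c$. ∎

## 5 Replay below the threshold

In this section $\xi_i\in\mathbb R^P$ denotes the $i$th row of $\Xi$, and $\xi$ denotes a generic row. Put $L=\log^3M$, and call an event *likely* if it fails with probability at most $e^{-cL}$. Split the neurons into sets $I_1,I_2$ of size $M'=\lfloor M/3\rfloor$ and a remainder $I_3$.

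### 5.1 Concentration

**Lemma 4.** Let $PL^2\le M$ and $|I|\ge M/4$. Let $B(\xi)$ be a symmetric matrix of size at most $P$. Suppose that $\|B(\xi)\|\le M^C$ always, and that $\|B(\xi)\|\le b$ is likely, where $b\ge1$. Then it is likely that
$$\Big\|\frac1{|I|}\sum_{i\in I}\xi_i\xi_i^T\otimes B(\xi_i)-\mathbb E[\xi\xi^T\otimes B(\xi)]\Big\|\le CbL\sqrt{P/M}.$$

*Proof.* It is likely that a row has at most $C(aP+L)$ active entries. Since $aP\ge1$, this gives $|\xi|^2\le CPL$. Set a summand to zero if either this bound or $\|B\|\le b$ fails. It is likely that no summand changes, and the mean changes by at most $M^Ce^{-cL}$.

A truncated summand has norm at most $CPLb$. Since $\mathbb E\xi\xi^T=I$, its second moment is at most $CPLb^2I$. Matrix Bernstein bounds the deviation of the sum by $CbL(\sqrt{MP}+PL)\le CbL\sqrt{MP}$. ∎

Taking $B=1$ shows that, when $P\le M/\log^{22}M$, it is likely that each of the three blocks of $\Xi$ has full column rank. The diagonal of $J$ can then be recovered. For $i\in I_1$,
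$$J_{ii}=J_{iI_2}(J_{I_3I_2})^+J_{I_3i},$$
and similarly for the other blocks. We may therefore treat the diagonal as known.

Factoring $J_{I_1I_1}$ and solving linear equations in the entries $J_{I_1i}$ gives the vectors $O\xi_i$ for all $i$. Here $O$ is an unknown orthogonal matrix that depends only on the rows in $I_1$. Every construction below can be carried out in these rotated coordinates. We analyze it in the original ones.

### 5.2 Estimating the projector onto episodes

Let $E_{\mu\nu}=e_\mu e_\nu^T$, and define
$$T(u)=\frac1{\kappa M'}\sum_{i\in I_1}\langle\xi_i,u\rangle\,\xi_i\xi_i^T,\qquad\Phi=\frac1{\kappa M'}\sum_{i\in I_2}\xi_i\xi_i^T\otimes T(\xi_i),\qquad\Pi=\sum_\mu E_{\mu\mu}\otimes E_{\mu\mu}.$$
The only nonzero third moments of a row are $\mathbb E\xi_\mu^3=\kappa$. Hence $\mathbb ET(u)=\operatorname{diag}(u)$.

Fix a possible row $u$ with $|u|^2\le CPL$. By scalar Bernstein, $|\langle\xi,u\rangle|\le CL(\sqrt P+1/a)$ is likely. By Lemma 4, it is therefore likely that
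$$\|T(u)\|\le b:=CL^2\big(a^{-1/2}+P\sqrt{a/M}\big).$$
By Fubini's theorem and Markov's inequality, for a likely set of rows in $I_1$, the event $\|T(\xi)\|\le b$ is conditionally likely for a fresh row $\xi$.

Apply Lemma 4 to $I_2$, conditionally on $I_1$. It gives
$$\Big\|\Phi-\sum_\mu E_{\mu\mu}\otimes T(e_\mu)\Big\|\le C\sqrt a\,bL\sqrt{P/M}.$$
Applying the lemma once more with $B(\xi)=\xi_\mu$ gives $\|T(e_\mu)-E_{\mu\mu}\|\le CL\sqrt{P/M}$ for all $\mu$. The sum above is block diagonal, so it is likely that
$$\|\Phi-\Pi\|\le CL^3\big(\sqrt{P/M}+1/\lambda\big)\le\frac{C}{\log^2M}=:\zeta.\tag{5}$$

### 5.3 Proof of Theorem 2(a)

Regard $\Phi$ and $\Pi$ as linear maps on $P\times P$ matrices with the Frobenius norm. Then $\Pi$ extracts the diagonal. Put $\zeta_0=1/\log M$. By semidefinite programming, find a linear map $Q$ with
$$\|Q-\Phi\|\le\zeta_0,\qquad\sum_{\mu,\nu}Q(E_{\mu\nu})Q(E_{\mu\nu})^T\preceq2I,\qquad\sum_{\mu,\nu}Q(E_{\mu\nu})^TQ(E_{\mu\nu})\preceq2I.$$
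These constraints do not depend on the choice of orthonormal basis. By (5), $\Pi$ satisfies them strictly, and every solution has $\|Q-\Pi\|\le2\zeta_0$.

Draw a matrix $G$ of independent standard Gaussians, and let $u$ be the top left singular vector of $Q(G)$. Fix $\mu$ and write $G=G_{\mu\mu}E_{\mu\mu}+G'$. By the Gaussian series bound and Markov's inequality, $\|Q(G')\|\le4\sqrt{\log2P}$ with probability at least $1/2$. Independently, $G_{\mu\mu}\ge100\sqrt{\log2P}$ with probability at least $(2P)^{-C}$.

When both events occur, $\|Q(G)/G_{\mu\mu}-E_{\mu\mu}\|\le0.05$, and hence $u_\mu^2\ge0.99$. In $M^C$ trials this happens for every $\mu$, with probability $1-o(1)$.

Accept a trial if $\|Q(uu^T)\|\ge0.9$. The matrix $Q(uu^T)$ is within $2\zeta_0$ of $\operatorname{diag}(u_1^2,\dots,u_P^2)$. All the successful trials above are therefore accepted. Conversely, an accepted trial has some $u_\nu^2\ge0.89$, so this diagonal matrix has a spectral gap of at least $0.78$. The top left singular vector $u'$ of $Q(uu^T)$ is then within $C\zeta_0$ of $\pm e_\nu$.

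The vector $u'$ is independent of the rows in $I_3$. For $i\in I_3$, Hoeffding's inequality shows that $\sqrt\tau\langle\xi_i,u'\rangle$ differs from $\pm(n_i^\nu-a)$ by less than $1/6$, except with probability $2e^{-c\log^2M}$. Take a union bound over neurons and trials. Since $a\le1/3$, we obtain
$$n_i^\nu=1\iff\sqrt\tau\,|\langle\xi_i,u'\rangle|>1/2\qquad(i\in I_3).$$
The block $I_3$ has full column rank, so these entries determine $Oe_\nu$ exactly by a linear system. This gives the whole index $\xi^\nu$. After duplicates are removed we have $\Xi$, up to the order of its columns, and then $Z=V(\Xi^T)^+$. ∎

### 5.4 Proof of Theorem 2(b)

Let $X_1,X_2,X_3,Y$ be the relevant rows of $Z$, and put $q=\lceil\log M\rceil$. Then
$$S=\langle X_1\otimes X_2,\ \Pi(X_3\otimes Y)\rangle,\qquad\text{and we take}\qquad F=\langle X_1\otimes X_2,\ \Phi^q(X_3\otimes Y)\rangle.$$
Expanding $\Phi^q$ shows that $F$ is a polynomial of degree $3q+2$ in $J$ and $V$. The four rows are independent standard Gaussian vectors, so $\mathbb E(F-S)^2=\mathbb E\|\Phi^q-\Pi\|_F^2$.

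On the event (5), we have $\|\Phi^q-\Pi\|\le(1+\zeta)^q-1=o(1)$. Moreover, the symmetric matrix $\Phi$ has at most $P$ eigenvalues of modulus greater than $\zeta$. Thus $\Phi^q-\Pi$ is a matrix of rank at most $2P$ and norm $o(1)$, plus a matrix of norm at most $\zeta^q$. Its squared Frobenius norm is at most $o(P)+2P^2\zeta^{2q}=o(P)$.

The complementary event contributes at most $M^{Cq}e^{-cL}=o(1)$. Since $\mathbb ES^2=P$, the claim follows. ∎

## 6 Proof of Theorem 3

Let $\varphi_1,\dots,\varphi_K$ be an orthonormal basis of $\mathcal F$. Write $\varphi_\alpha=\sum_j\alpha_j\varphi_j$, so that $g=\varphi_\alpha$ with $\alpha$ uniform on the unit sphere. Comparing the teachers $\alpha$ and $-\alpha$ shows that $\|\varphi_\alpha\|_4\le C$.

**(a)** We may fix the student's randomness and assume $E_g<\infty$. The coefficients $\hat\alpha_j=\mathbb E_x[\hat y(x)\varphi_j(x)]$ are polynomials of degree at most $D$ in the record, because these polynomials form a finite-dimensional space. Bessel's inequality gives
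$$E_g\ge\sigma^2+\mathbb E|\hat\alpha-\alpha|^2.$$

Fix $\alpha$ and a unit vector $e\perp\alpha$. The function $s=\varepsilon\varphi_e(x)$ is a function of $z$ with unit variance. For any polynomial $\pi$, Gaussian integration by parts gives
$$\mathbb E[s\,\pi(z)]=\sigma\,\mathbb E[\varphi_e(x)\,\partial_y\pi(z)].$$
If $\deg\pi\le2$, the conditional mean of $\partial_y\pi$ given $x$ is an affine function plus a multiple of $g$. It is orthogonal to $\varphi_e$, so $s$ has order 3.

If $\mathcal F$ consists of odd functions, then the law of $z$ is symmetric and $s$ is even. In that case $s$ is also orthogonal to homogeneous cubics, and it has order 4. Let $\bar P$ denote the bound of Theorem 1, which is $CM/(aP)$ in general and $C$ in the odd case.

The function $b(\alpha)=\mathbb E_\alpha\hat\alpha$ is a polynomial in $\alpha$. The same integration by parts gives
$$e\cdot\partial_eb=\sigma^{-1}\,\mathbb E_\alpha[(e\cdot\hat\alpha)S]\le\sigma^{-1}\big(\bar P\ \mathbb E_\alpha(e\cdot\hat\alpha)^2\big)^{1/2}.$$
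Sum over an orthonormal basis of $\alpha^\perp$ and average over $\alpha$. By the divergence theorem on the sphere, the left side becomes $(K-1)\mathbb E\langle\hat\alpha,\alpha\rangle$. Cauchy–Schwarz then gives
$$\mathbb E\langle\hat\alpha,\alpha\rangle\le\varrho\,(\mathbb E|\hat\alpha|^2)^{1/2},\qquad\varrho^2=\frac{\bar P}{\sigma^2(K-1)}.$$
Completing the square yields $\mathbb E|\hat\alpha-\alpha|^2\ge1-\varrho^2$.

**(b)** The statistic $\bar\alpha_j=P^{-1}\sum_\mu y^\mu\varphi_j(x^\mu)$ has mean $\alpha_j$ and variance at most $C/P$. Write the $i$th column of $V$ as $(V_i^x,V_i^y)$, and set
$$\hat\alpha_j=\frac1{\kappa MP}\sum_iV_i^y\,\varphi_j(V_i^x).$$
Since $y\varphi_j(x)$ is a homogeneous cubic, $\mathbb E[\hat\alpha_j\mid Z]=\bar\alpha_j$. Given $Z$, the summands are independent.

We have $\mathbb E(V_i^y)^4\le C(P^2+P/a)\le CP^2$. Given $\Xi$, the vector $V_i^x$ is $|\xi_i|$ times a standard Gaussian vector, where $\xi_i$ is the $i$th row. Also $|\xi_i|^2\le P+a^{-1}\sum_\mu n_i^\mu$ and $aP\ge1$. Hence $\|\varphi_j(V_i^x)\|_4\le CP$.

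The expected conditional variance of $\hat\alpha_j$ is therefore at most $CP^3/(\kappa^2MP^2)\le CaP/M$. Predicting with $w\cdot x+\varphi_{\hat\alpha}(x)$ gives
$$E_g\le\sigma^2+CK\Big(\frac{aP}{M}+\frac1P\Big).$$
Finally, $aP/M=1/(\lambda\sqrt P)\ge1/P$.

**(c)** Compute $\bar\alpha$ from the recovered episodes and project it onto the unit ball. The squared error in $\alpha$ is then at most 4 even when recovery fails, which happens with probability $o(1)$. ∎

## 7 Proof of the Proposition

**(a)** The normalized input that the cue $x^\mu$ delivers to neuron $i$ is
$$\frac{\sqrt\tau\,\langle V_i^x,x^\mu\rangle}{|x^\mu|^2}=n_i^\mu-a+\sum_{\nu\ne\mu}(n_i^\nu-a)\frac{\langle x^\nu,x^\mu\rangle}{|x^\mu|^2}.$$
Given $\Xi$ and $x^\mu$, the sum is a centered Gaussian of variance at most $P/|x^\mu|^2$. Also $|x^\mu|^2\ge N/2$ except with probability $e^{-N/16}$. Thresholding at $1/2-a$ therefore errs with probability at most $3e^{-N/(16P)}$. A union bound over at most $M^2$ pairs $(i,\mu)$ proves exact recovery.

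The reactivated output is $M^{-1}\sum_\nu y^\nu\langle\xi^\nu,\xi^\mu\rangle$. Its mean squared error is $\mathbb E[y^2]\,(P-1+\kappa^2)/M=O(P/M)$, by the same kind of crosstalk calculation as in [4].

**(b)** By Lemma 4, $\Xi$ has full column rank with probability $1-o(1)$. Then $\Xi^TJ^+\Xi=I$, and so $VJ^+V^T=ZZ^T$.

**(c)** The same identity gives
$$J-J'J^+(J')^T=\xi^1(\xi^1)^T,\qquad J'J^+\xi^\mu=\xi^{\mu+1}\quad(\mu<P).$$
The first equation determines $\xi^1$ up to sign. The sign is fixed because the entries take the values $(1-a)/\sqrt\tau$ and $-a/\sqrt\tau$, which differ in magnitude. The second equation generates the other indices, and $z^\mu=VJ^+\xi^\mu$. ∎
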